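\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\begin{frontmatter}
\title{Dependent Censoring Makes Every Local Maximum of the Spherical Likelihood Statistically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extended Generalized Marshall--Olkin (EGMO) models for dependent censoring can be fitted by writing the latent densities as squared Laguerre expansions and maximizing the likelihood over two spheres. In practice only a local maximum is found. We ask whether it matters which one. For smooth positive densities, a finite follow-up and suitably growing degrees, we prove that every local maximum estimates the observed law at the minimax rate, and its Lipschitz functionals efficiently. The same holds at every point whose Riemannian Hessian is almost negative semidefinite, whatever its gradient, and such a point is reached in polynomially many steps. Censoring is the cause: if both competing times are observed, or if ties are recorded, the same model has inconsistent local maxima.
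\end{abstract}

\begin{keyword}
Dependent censoring \sep EGMO models \sep Laguerre expansions \sep Local maxima \sep Riemannian Hessian \sep Minimax rate
\end{keyword}
\end{frontmatter}

\section{Introduction}
A right-censored observation consists of the smaller of a failure time and a censoring time, with an indicator of which came first. When the two times are dependent, the law of this observation does not determine their margins \cite{Tsi75}, although it bounds them \cite{Pet76}. Models for dependent censoring therefore contain a latent part. Common-shock models of Marshall--Olkin type, which let the two times coincide, are one active line of work \cite{EH24,Hel25,GHW26,CG26}.

Recently, Fradi, Helali and Bousselmi \cite{FHB26} represented the latent densities of the Extended Generalized Marshall--Olkin (EGMO) model as squares of Laguerre expansions. The parameter space becomes a product of two spheres, on which they run a Riemannian Newton method. Their asymptotic statements concern a global maximizer, whereas their experiments report convergence to a local optimum. Squared expansions have a long history \cite{GN87,ZD08,Hol20}, and the consistency theory of \cite{GN87} also concerns the global maximizer.

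The known results on this gap are discouraging. With complete data, each observation creates a hyperplane on which the log-likelihood is $-\infty$. Friedman, Sturmfels and Wiesmann \cite{FSW25} show that a squared linear model has exactly one local maximum in each region of the resulting arrangement, and Ben-Dov and Chen \cite{BC25} describe how such regions trap Newton's method. Positive results for related problems use several squares. The factorization of Burer and Monteiro \cite{BM05} is generically safe when its rank is about the square root of the number of constraints \cite{BVB20}, and for MaxCut-type programs rank $k$ gives a relative gap of order $1/k$ \cite{MMMO17}. Two squares suffice for least-squares fitting of a univariate polynomial \cite{LYP23}, but spurious minima return in more variables \cite{BSVZ24}. The model of \cite{FHB26} has a single bivariate square, coupled to a single univariate one, and none of these results applies to it.

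In this paper, we ask what censoring does to the local maxima. The answer is that it makes them harmless. All of them attain the minimax rate for the observed density, with no logarithmic loss (Proposition~\ref{p:rate}), and are asymptotically efficient (Proposition~\ref{p:eff}). This happens with fewer parameters than observations. The proofs use only an upper bound on the Hessian, so its largest eigenvalue can serve as a stopping rule. We also bound the likelihood gap for arbitrary samples, show that non-global maxima do exist, and show that \emph{more} informative data produce inconsistent ones. To our knowledge, these are the first statistical guarantees for all local maxima of a single-square sieve likelihood.

Three ideas are borrowed. Testing the Hessian in directions with no first-order effect is standard for low-rank factorizations \cite{BM05,LYP23}, and averaging over such directions follows \cite{MMMO17}. The aim of proving that local optima are accurate, rather than global, is that of Loh and Wainwright \cite{LW15} in penalized regression. The new point is that the censored coordinate supplies the directions which additional squares supply elsewhere.

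Section~\ref{s:model} fixes the model. Section~\ref{s:curv} gives the deterministic curvature inequalities, and Section~\ref{s:est} the algorithm and the asymptotic results. Section~\ref{s:ex} contains the counterexamples and Section~\ref{s:con} concludes. All proofs are in Section~\ref{s:app}.

\section{Model description and notations}\label{s:model}
Let $X_3$ be independent of $(X_1,X_2)$, and put
\[
T=\min(X_1,X_3),\quad C=\min(X_2,X_3),\quad Y=\min(T,C),\quad \delta=\one_{\{T\le C\}}.
\]
Follow-up ends at a fixed time $\tau<\infty$. We observe $Z=(Y,\delta)$ if $Y\le\tau$, and a symbol $Z=\partial$ otherwise. The sample space $\ZZ=([0,\tau]\times\{0,1\})\cup\{\partial\}$ carries Lebesgue measure on each interval and a unit mass at $\partial$. Integrals and norms of functions on $\ZZ$ refer to this measure. Its points are written $(t,j)$, with the convention that $t=\tau$ and $j=0$ in formulas evaluated at $\partial$.

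The Laguerre functions $\phi_l(t)=\ee^{-t/2}L_l(t)$, $l\ge0$, are orthonormal in $\mathbb L^2(0,\infty)$ and satisfy $|\phi_l|\le1$ there \cite{Sze75}. Let $E_m$ be the span of the first $m$ of them. Following \cite{FHB26}, with equal degrees in the two variables, the densities of $(X_1,X_2)$ and $X_3$ are $\psi^2$ and $q^2$, where
\[
\theta=(\psi,q),\qquad \psi\in E_m\otimes E_m,\quad q\in E_d,\quad \|\psi\|=\|q\|=1,\quad d\le m.
\]
For a function $F$ on $[0,\infty)^2$, let
\[
\Pi F(t,0)=\int_t^\infty\! F(x,t)\,dx,\quad \Pi F(t,1)=\int_t^\infty\! F(t,y)\,dy,\quad \Pi F(\partial)=\iint_{(\tau,\infty)^2}F .
\]
Write $f=q^2$ and $S(t)=\int_t^\infty f$. For a function $u$ on $\ZZ$, put $\overline u(t)=u(\partial)+\sum_j\int_t^\tau u(\cdot,j)$. The common shock acts through the operator
\begin{equation}\label{e:K}
Ku=Su+jf\overline u,\qquad\text{with inverse}\qquad K^{-1}u=u/S-jf\overline u/S^2 .
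\end{equation}
The operator $K$ is positive and satisfies $\overline{Ku}=S\overline u$, so it preserves integrals. The density of $Z$ and the log-likelihood are
\[
g=g_\theta=K\mu,\quad\text{where }\mu=\Pi\psi^2,\qquad\qquad \LL(\theta)=\nu_n(\log g_\theta).
\]
Here $\nu_n$ is the empirical measure of $Z_1,\dots,Z_n$. We put $\pi_n=\nu_n(\{\partial\})$. Since $|\phi_l|\le1$, we have $\mu\le m$ and $g\le2m$. The \emph{shock-free model} is the case $X_3=\infty$, in which $K$ is the identity and there is no $q$.

The criterion $\LL$ is the exact likelihood of the model. In \cite{FHB26} the density of $Y$ inside the likelihood is further replaced by a kernel estimate. We do not make that replacement.

\section{Curvature properties}\label{s:curv}
The results of this section hold for every sample.

\begin{defi}
For $\LL(\theta)>-\infty$, let $\eta_\psi(\theta)$ be the smallest $\eta\ge0$ such that $\LL$ has second derivative at most $2\eta$ at $\theta$ along every unit-speed geodesic that moves only $\psi$. Define $\eta_q(\theta)$ likewise, with $\eta_q=0$ in the shock-free model.
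\end{defi}

Thus $2\eta_\psi$ and $2\eta_q$ are the positive parts of the top eigenvalues of the two diagonal blocks of the Riemannian Hessian. Both vanish at a local maximum.

\subsection{Directions hidden by censoring}
Most of $E_m$ is almost invisible on $[0,\tau]$. To measure this, put
\[
k=\lceil m/4\rceil,\qquad \omega_m=\sqrt m\sum_{l\ge k}\frac{(2m\tau)^l}{(l!)^2}\le\sqrt m\sum_{l\ge k}\Big(\frac{32\ee^2\tau}{m}\Big)^l .
\]
The sequence $\omega_m$ tends to zero faster than any exponential.

\begin{lem}\label{l:hidden}
(a) If $u\in E_m$ has at least $k$ zeros in $[0,\tau]$, counted with multiplicity, then $|u|\le\omega_m\|u\|$ on $[0,\tau]$.

(b) For each unit $\psi\in E_m\otimes E_m$, there is a subspace of $E_m$ of dimension at most $k$ that lies within distance $\omega_m$ of every section $\psi(\cdot,y)$, $y\in[0,\tau]$.
\end{lem}

For a unit $a\in E_m$ and $j\in\{0,1\}$, let $u_{a,j}$ be the probability density on $\ZZ$ equal to $a^2$ on $[0,\tau]\times\{j\}$, to zero on the other interval, and to $\int_\tau^\infty a^2$ at $\partial$. Let $\CC$ be the convex hull of these densities and of $\one_{\{\partial\}}$.

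Lemma~\ref{l:hidden} provides functions $e$ that live essentially beyond $\tau$ and are almost orthogonal to the sections of $\psi$. When $X_2$ comes first, $X_1$ is integrated out, so $e(x)a(y)$ hardly interferes with $\psi$. Rotating $\psi$ towards $e\otimes a$ therefore acts on the observed law almost as mixing $g$ with $Ku_{a,0}$, and the curvature along the rotation is the slope along the mixture.

\subsection{From curvature to global inequalities}
Below, $m_0$ and $c_0$ are sufficiently large constants depending only on $\tau$, and $m\ge d\ge m_0$.

\begin{prop}[Curvature inequalities]\label{p:curv}
Let $\LL(\theta)>-\infty$ and $u\in\CC$.
\begin{enumerate}
\item[(i)] $\nu_n(Ku/g)\le(1+\eta_\psi)(1+c_0/m)$ and $\nu_n(K\one/g)\le c_0(1+\eta_\psi)$.
\item[(ii)] If $\eta_\psi\le1$, then $\nu_n(Ku/g)\le1+\eta_\psi+n\ee^{-m}$.
\item[(iii)] If $\eta_\psi\le1$ and $\pi_n\ge\ee^{-d}$, then $\pi_n/S(\tau)\le\nu_n(\mu/g)\le(1+\eta_q)(1+\ee^{-d})$.
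\end{enumerate}
\end{prop}

Parts (i) and (ii) are approximate forms of the gradient condition for a \emph{global} maximum over a convex class of densities \cite{Lin83}. Part (iii) says that almost nothing is gained by switching the shock off in a fraction of the population.

\begin{prop}[Likelihood gap]\label{p:gap}
Let $\theta$ be a local maximum. In the shock-free model, $\max\LL-\LL(\theta)\le\log2+c_0/m$. In the EGMO model, if $\pi_n\ge\ee^{-d}$, then $\max\LL-\LL(\theta)\le\log(3/\pi_n)+c_0/m+\ee^{-d}$.
\end{prop}

\section{Estimation and asymptotic properties}\label{s:est}
\subsection{Estimation by curvature ascent}
Proposition~\ref{p:curv} suggests stopping when the curvature is small. Algorithm~\ref{a:asc} does so.

\begin{algorithm}[h]
\caption{Curvature ascent with tolerance $\eta\in(0,1]$.}\label{a:asc}
\begin{algorithmic}[1]
\State Start from any $\theta=\theta_0$ with $\LL(\theta_0)>-\infty$.
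\While{$\max(\eta_\psi,\eta_q)>\eta$}
\State Select the $\psi$-block of the Hessian if $\eta_\psi>\eta$, and the $q$-block otherwise.
\State Maximize $\LL$ along the great circle tangent to a top eigenvector of that block.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{prop}[Termination]\label{p:alg}
If $m\ge d\ge m_0$ and $\pi_n\ge\ee^{-d}$, Algorithm~\ref{a:asc} stops after at most
$\{32c_0mn/(\pi_n\eta)\}^2\{\log(2m)-\LL(\theta_0)\}$ iterations.
\end{prop}

The proof gives an explicit step that can replace the line search. Other steps that increase $\LL$, such as accepted Newton steps, may be inserted freely.

\subsection{Asymptotic properties}
We make two assumptions.
\begin{enumerate}
\item[$(\mathbf H_1)$] The $Z_i$ are i.i.d.\ with a density $g_0$ that is positive on all of $\ZZ$, and $g_0(\cdot,0)$ and $g_0(\cdot,1)$ belong to $C^s[0,\tau]$ for an integer $s\ge2$.
\item[$(\mathbf H_2)$] $m\asymp n^{2/(2s+1)}$ and $\log n\le d=n^{o(1)}$.
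\end{enumerate}
Assumption $(\mathbf H_1)$ involves only the observed law, so the truth need not be an EGMO model. Under $(\mathbf H_2)$ the number of parameters is $O(n^{4/5})$. Put
\[
\eps=n^{-s/(2s+1)},\qquad \Theta_n=\{\theta:\ \LL(\theta)>-\infty,\ \eta_\psi(\theta)\le\eps^2,\ \eta_q(\theta)\le\eps^2\}.
\]
This random set contains all local maxima and all outputs of Algorithm~\ref{a:asc} with $\eta=\eps^2$. The next two propositions are our main results. They hold in both the EGMO and the shock-free model.

\begin{prop}[Minimax rate]\label{p:rate}
Under $(\mathbf H_1)$--$(\mathbf H_2)$,
\[
\sup_{\theta\in\Theta_n}\|g_\theta-g_0\|_2=O_P\big(n^{-s/(2s+1)}\big).
\]
The bound is uniform over densities $g_0$ with a common positive lower bound and a common bound on their $C^s$ norms.
\end{prop}

This is the minimax rate over such classes \cite{Tsy09}. For a function $\xi$ on $\ZZ$, let $\|\xi\|_{\rm Lip}$ be its supremum norm plus its Lipschitz constants on the two intervals.

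\begin{prop}[Efficiency]\label{p:eff}
Under $(\mathbf H_1)$--$(\mathbf H_2)$,
\[
\sup_{\theta\in\Theta_n}\ \sup_{\|\xi\|_{\rm Lip}\le1}\Big|\int\xi g_\theta-\nu_n\xi\Big|=O_P\big(n^{-(s+1)/(2s+1)}\big)=o_P(n^{-1/2}).
\]
In particular, for every measurable choice of $\theta_n\in\Theta_n$ and every Lipschitz $\xi$,
\[
\sqrt n\int\xi\,(g_{\theta_n}-g_0)\ \rightsquigarrow\ \mathcal N\big(0,\operatorname{Var}\xi(Z)\big).
\]
\end{prop}

The limiting variance is the nonparametric efficiency bound. The choices $\xi(t,j)=t$ and $\xi(t,j)=jt+(1-j)\tau$ give Peterson's lower and upper bounds \cite{Pet76} for the restricted mean $\mathbb E\min(T,\tau)$. Every local maximum therefore estimates both bounds efficiently.

\section{Counterexamples}\label{s:ex}
\subsection{More informative data}
We keep the model and the degrees, and reveal more of the latent variables.

\begin{prop}[Inconsistent local maxima]\label{p:bad}
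Let the data be i.i.d.\ and assume $(\mathbf H_2)$.

(a) Suppose that, when $Y\le\tau$, we also record whether $T=C$, and that such ties have positive probability and an atomless time distribution. With probability tending to one, the likelihood of these data has a local maximum at which the fitted probability of a tie before $\tau$ is at most $\tau\omega_d^2\to0$.

(b) In the shock-free model, suppose that both $X_1$ and $X_2$ are followed, up to $\tau$ or indefinitely, and that their true density is bounded away from zero on $[0,\tau]^2$. The likelihood of these data has local maxima $\psi_n$ such that $\psi_n^2\le m\omega_m^2\to0$ on $[0,\tau]^2$, outside a set of Lebesgue measure $o_P(1)$.
\end{prop}

So the finite follow-up does not by itself explain Proposition~\ref{p:rate}. Part (a) has practical relevance, since ties can be seen in both datasets analysed in \cite{FHB26}.

\subsection{Non-global maxima under censoring}
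Nor does censoring make every local maximum global.

\begin{prop}[Non-global maxima]\label{p:many}
Let $2\le n\le m$, and suppose that $L_m$ has at least $n$ zeros in $(0,\tau)$. There is a sample of $n$ censored times for which $\LL$ has at least $2^n-2$ local maximizers that are not global.
\end{prop}

\section{Concluding remarks}\label{s:con}
Under dependent censoring, the squared Laguerre likelihood need not be maximized globally. Any point with small positive curvature estimates the observed law optimally, and this condition can be checked from the Hessian that a Newton method already computes.

The results have limits. They concern the observed law, and they do not identify the latent margins, which is impossible under $(\mathbf H_1)$ alone \cite{Tsi75}. They require large degrees, so they do not cover the values $m\le6$ used in the simulations of \cite{FHB26}. We have not treated the kernel-based criterion of that paper, or an unbounded follow-up.

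\section{Appendix}\label{s:app}

\subsection*{Appendix A. Proof of Lemma \ref{l:hidden}}
Let $u=\sum_{i<m}\alpha_i\phi_i$, where the $\alpha_i$ lie in a Hilbert space and $\sum\|\alpha_i\|^2=1$. Write $u=\ee^{-t/2}P$ with $P=\sum_lp_lt^l$. From $L_i(t)=\sum_l\binom il(-t)^l/l!$ we get
\begin{equation}\label{e:coef}
\|p_l\|\le\sqrt m\,\frac{m^l}{(l!)^2},\qquad \|u(z)\|\le\sqrt m\,\ee^{|z|/2+2\sqrt{m|z|}}\quad(z\in\mathbb C).
\end{equation}
In case (a), the interpolation error formula gives, on $[0,\tau]$,
\[
|P|\le\frac{\tau^k}{k!}\sup_{[0,\tau]}|P^{(k)}|\le\sum_{l\ge k}\binom lk|p_l|\tau^l\le\omega_m .
\]
For (b), apply \eqref{e:coef} to the $E_m$-valued function $y\mapsto\psi(\cdot,y)$ and take the span of $p_0,\dots,p_{k-1}$. \qed

\subsection*{Appendix B. Proof of Proposition \ref{p:curv}}
Let $\chi\perp\psi$ be a unit vector, and put $A=K\Pi\chi^2/g$ and $B=K\Pi(\psi\chi)/g$ at the sample points. Along $\psi\cos t+\chi\sin t$, the density is multiplied by $1+2Bt+(A-1)t^2+O(t^3)$. The second derivative of $\LL$ is therefore $2\nu_n(A-2B^2-1)$, and
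\begin{equation}\label{e:hess}
\nu_n(A-2B^2)\le1+\eta_\psi .
\end{equation}
The form $(\chi_1,\chi_2)\mapsto K\Pi(\chi_1\chi_2)(z)$ is positive semidefinite, so $B^2\le A$.

\medskip\noindent\underline{Test directions.}
Fix a unit $a\in E_m$. Let $\mathcal E$ be the space of $e\in E_m$ that vanish to order $k$ at $0$, are orthogonal to the subspace of Lemma~\ref{l:hidden}(b), and for which $\chi=e\otimes a$ satisfies $\chi\perp\psi$ and $\Pi(\psi\chi)(\partial)=0$. Then $\dim\mathcal E\ge m-2k-2\ge m/3$.

For a unit $e\in\mathcal E$, Lemma~\ref{l:hidden} gives $|e(t)|\le\omega_m$ and $|\langle\psi(\cdot,t),e\rangle|\le\omega_m$ on $[0,\tau]$. Also, $|a|$ and the norms of the sections of $\psi$ are at most $\sqrt m$. Now
\begin{align*}
\Pi\chi^2(t,0)&=a(t)^2\Big(1-\int_0^te^2\Big),&
\Pi(\psi\chi)(t,0)&=a(t)\Big(\langle\psi(\cdot,t),e\rangle-\int_0^t\psi(\cdot,t)e\Big),\\
\Pi\chi^2(t,1)&=e(t)^2\int_t^\infty a^2,&
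\Pi(\psi\chi)(t,1)&=e(t)\int_t^\infty\psi(t,\cdot)a,
\end{align*}
and $\Pi\chi^2(\partial)=(1-\int_0^\tau e^2)\int_\tau^\infty a^2$. With $\gamma=\ee^{-2m}$ and $m_0$ large, it follows that
\begin{equation}\label{e:leak}
|\Pi\chi^2-u_{a,0}|\le\gamma,\qquad|\Pi(\psi\chi)|\le\gamma\qquad\text{on }\ZZ .
\end{equation}
Put $I=\nu_n(Ku_{a,0}/g)$ and $Q=\nu_n(K\one/g)$. By \eqref{e:hess}, \eqref{e:leak} and the positivity of $K$,
\begin{equation}\label{e:I}
I\le1+\eta_\psi+\gamma Q+2\nu_n(B^2).
\end{equation}

\noindent\underline{Proof of (i).}
At each sample point, $B$ is a linear functional of $e\in\mathcal E$. Since $B^2\le A$, its squared norm is at most $(Ku_{a,0}+\gamma K\one)/g$. This squared norm is the sum of $B^2$ over an orthonormal basis of $\mathcal E$. Averaging \eqref{e:I} over such a basis gives
\begin{equation}\label{e:avg}
(1-6/m)I\le1+\eta_\psi+2\gamma Q .
\end{equation}
Only the positivity of $K$ was used. We may thus exchange the two variables, and \eqref{e:I} and \eqref{e:avg} hold for $u_{a,1}$ as well.

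For $a=\phi_0$ we have $u_{a,0}+u_{a,1}\ge\ee^{-\tau}\one$. Hence $\ee^{-\tau}Q\le4(1+\eta_\psi+2\gamma Q)$, and $Q\le8\ee^\tau(1+\eta_\psi)$ for $m_0$ large. Substituting in \eqref{e:avg} proves (i) for $u=u_{a,j}$. If $a$ vanishes to order $k$ at $0$, then $\one_{\{\partial\}}\le u_{a,0}+\gamma\one$. This covers $u=\one_{\{\partial\}}$ at the further cost $\gamma Q$. Convexity covers all of $\CC$.

\medskip\noindent\underline{Proof of (ii).}
By \eqref{e:leak}, $\nu_n(B^2)\le\gamma^2\nu_n\{(K\one/g)^2\}\le\gamma^2nQ^2$, and $Q\le16\ee^\tau$. Insert this in \eqref{e:I} and extend to $\CC$ as before.

\medskip\noindent\underline{Proof of (iii).}
Write $K_F$ for the operator \eqref{e:K} with $F$ and $\int_t^\infty F$ in place of $f$ and $S$. Choose a unit $e\in E_d$ that vanishes to order $\lceil d/4\rceil$ at $0$, with $e\perp q$ and $\int_\tau^\infty qe=0$. The analogue of \eqref{e:hess} holds with $\eta_q$, $A=K_{e^2}\mu/g$ and $B=K_{qe}\mu/g$.

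Let $e_*=e\one_{[0,\tau]}$. Then $K_{qe}=K_{qe_*}$, so the Cauchy--Schwarz inequality and Lemma~\ref{l:hidden}(a) give
\[
B^2\le K_{e_*^2}\mu/g\le\omega_d^2(\tau\mu+1)/g,\qquad A\ge(1-\tau\omega_d^2)\mu/g .
\]
The term at $\partial$ alone shows that $\nu_n(\mu/g)\ge\pi_n/S(\tau)$. As $K\one\ge S(\tau)$, we deduce that $\nu_n(1/g)\le Q/S(\tau)\le Q\ee^d\nu_n(\mu/g)$. Therefore
\[
(1-3\tau\omega_d^2-2Q\ee^d\omega_d^2)\,\nu_n(\mu/g)\le1+\eta_q ,
\]
which gives (iii) for $m_0$ large. \qed

\subsection*{Appendix C. Proof of Proposition \ref{p:gap}}
Let $\theta'=(\psi',q')$ be any parameter. Writing $\psi'=\sum_l\phi_l\otimes a_l$ shows that $X_2$ has density $\sum_la_l^2$. So some $u_2\in\CC$ equals this density on $[0,\tau]\times\{0\}$ and equals $\mathbb P_{\theta'}(X_2>\tau)$ at $\partial$. Define $u_1\in\CC$ likewise from $X_1$ on $[0,\tau]\times\{1\}$, and let $u_3=u_{q',1}$.

Then $g_{\theta'}\le u_1+u_2$ in the shock-free model. In the EGMO model, $g_{\theta'}\le\sum_{i\le3}u_i\le\sum_{i\le3}Ku_i/S(\tau)$. By Jensen's inequality, $\LL(\theta')-\LL(\theta)\le\log\nu_n(g_{\theta'}/g)$. Apply Proposition~\ref{p:curv}(i) and (iii). \qed

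\subsection*{Appendix D. Proof of Proposition \ref{p:alg}}
Let $\eta_*>\eta$ be the value $\eta_\psi$ or $\eta_q$ of the selected block. Define $A$ and $B$ as in Appendix B for its top unit eigenvector, and put $G=A-2B^2$. Then $|G|\le A$ and $\nu_nG=1+\eta_*$.

For the $\psi$-block, $A\le mK\one/g\le mnQ$. For the $q$-block we have $\eta_\psi\le1$ and $A\le2m/g\le2mnQ/S(\tau)$. In both cases Proposition~\ref{p:curv} gives $A\le M(1+\eta_*)$, with $M=8c_0mn/\pi_n$.

At the angles $\pm\arctan\sqrt t$, the density is multiplied by $(1\pm2\sqrt tB+tA)/(1+t)$. The two numerators have product $1+2tG+t^2A^2\ge(1+tG)^2$. Take $t=\sigma/(1+\eta_*)$ with $\sigma=\eta/(4M^2)$, so that $|tG|\le\sigma M\le1/4$. The average of the two gains in $\LL$ is at least
\[
\nu_n\log(1+tG)-\log(1+t)\ge t\eta_*-\sigma^2M^2\ge\frac{\sigma\eta}2-\sigma^2M^2=\frac{\eta^2}{16M^2}.
\]
Since $\LL\le\log(2m)$, the bound follows. \qed

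\subsection*{Appendix E. Three auxiliary lemmas}
Assume $(\mathbf H_1)$--$(\mathbf H_2)$, let $\nu$ be the law of $Z$, and put $D=\sqrt m$. Then
\[
\eps\asymp D^{-s}\asymp\sqrt{D/n},\qquad \eps D\lesssim1/D .
\]
Implicit constants never depend on $n$ or $\theta$, and depend on $g_0$ only through $\min g_0$ and $\|g_0\|_{C^s}$. For a Lipschitz function $u$ on $\ZZ$, define
\[
N(u)=\|u\|_2+\frac1D\Big(\sum_j\int_0^\tau t(\tau-t)\,u'(t,j)^2\,dt\Big)^{1/2}.
\]
The product and chain rules give
\begin{equation}\label{e:rules}
\begin{gathered}
N(vu)\lesssim\big(\|v\|_\infty+D^{-1}\|v'\|_\infty\big)N(u),\qquad N(vu)\le\|v\|_\infty N(u)+\|u\|_\infty N(v),\\
N(F\circ u)\le\operatorname{Lip}(F)\,N(u)\quad\text{if }F(0)=0 .
\end{gathered}
\end{equation}
Also $N(\overline u)\lesssim\|u\|_2$. We use these rules without further comment.

\begin{lem}\label{l:emp}
There are random variables $\Xi_n$ with $\mathbb E\,\Xi_n^2\lesssim1$ such that $|(\nu_n-\nu)u|\le\Xi_n\eps N(u)$ for all Lipschitz $u$.
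\end{lem}
\begin{proof}
The atom contributes a term of order $n^{-1/2}|u(\partial)|$, so consider one of the two intervals. Its orthonormal Legendre polynomials satisfy $-(t(\tau-t)P_l')'=l(l+1)P_l$. The expansion $u=\sum u_lP_l$ of a Lipschitz function converges uniformly, and $\sum(1+l^2/D^2)u_l^2\le N(u)^2$. Hence
\[
|(\nu_n-\nu)u|^2\le N(u)^2\sum_l\frac{\{(\nu_n-\nu)P_l\}^2}{1+l^2/D^2}.
\]
Each numerator has mean at most $\|g_0\|_\infty/n$, so the sum has mean $O(D/n)=O(\eps^2)$.
\end{proof}

\begin{lem}\label{l:inv}
For every $\theta$, the difference $\Delta=g_\theta-g_0$ satisfies $N(\Delta)+D^{-1}\|\Delta\|_\infty\lesssim\|\Delta\|_2+\eps$. In particular $N(g_\theta)\lesssim D$.
\end{lem}
\begin{proof}
We have $\mu(t,0)=\int_0^\infty\psi(x,t)^2dx-\int_0^t\psi(x,t)^2dx$, and similarly for $\mu(t,1)$. Moreover $\overline\mu(t)=1-\sum_j\int_0^t\mu(\cdot,j)$ and $S(t)=1-\int_0^tq^2$. By \eqref{e:coef}, each $g(\cdot,j)$ is thus entire and bounded by $\ee^{O(D)}$ on $|z|\le4\tau$. By Cauchy's estimates, a Taylor polynomial of degree $O(D)$ approximates it within $\ee^{-D}$ in $C^1[0,\tau]$.

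By Jackson's theorem on simultaneous approximation \cite{DL93}, a polynomial of degree at most $D$ approximates $g_0(\cdot,j)$ within $O(D^{-s})$ and its derivative within $O(D^{1-s})$. So $\Delta(\cdot,j)$ differs from a polynomial $P$ of degree $O(D)$ by $O(\eps)$, both uniformly and in $N$. The Legendre expansion of $P$, with $P_l^2\le(2l+1)/\tau$, gives $N(P)+D^{-1}\|P\|_\infty\lesssim\|P\|_2$. This proves the first claim. The second follows from $\|g\|_2^2\le\|g\|_\infty\le2m$.
\end{proof}

\begin{lem}\label{l:app}
Fix an integer $r\ge2$. Let $u$ be a positive probability density on $\ZZ$ with $u\lesssim1$, $u(\partial)\gtrsim1$ and $\|\sqrt u\|_{C^r}\le M\lesssim D^{r-1}$. Then some $\widetilde u\in\CC$ satisfies $N(\widetilde u-u)\lesssim MD^{-r}$ and $\|\widetilde u-u\|_\infty\lesssim MD^{1-r}$.
\end{lem}
\begin{proof}
Extend $a_j=\sqrt{u(\cdot,j)}$ past $\tau$ by a higher-order reflection, which is bounded for both the supremum and the $C^r$ norm. Cut it off smoothly over a fixed length, so short that $\int_\tau^\infty a_j^2\le u(\partial)/2$. Then $\|a_0\|^2+\|a_1\|^2\le1$, and the same holds for the projections $\widetilde a_j$ on $E_m$. Hence the probability density $\widetilde u$ with $\widetilde u(\cdot,j)=\widetilde a_j^2$ belongs to $\CC$.

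The $r$-th derivatives of the $L_l$, $l\ge r$, form an orthogonal basis for the weight $t^r\ee^{-t}$, with squared norms $l!/(l-r)!$ \cite{Sze75}. So the coefficients $\alpha_l=\langle a_j,\phi_l\rangle$ satisfy
\[
\sum_{l\ge r}\frac{l!}{(l-r)!}\alpha_l^2=\int_0^\infty t^r\ee^{-t}\{(\ee^{t/2}a_j)^{(r)}\}^2dt\lesssim M^2 .
\]
For $b=a_j-\widetilde a_j$, this gives $\|b\|\lesssim MD^{-r}$ and $\|b\|_\infty\le\sum_{l\ge m}|\alpha_l|\lesssim MD^{1-r}\lesssim1$. The same identity at order one gives $\int t(b'+b/2)^2=\sum_{l\ge m}l\alpha_l^2\lesssim M^2D^{2-2r}$. Thus $N(b)\lesssim MD^{-r}$.

Finally $\widetilde a_j^2-a_j^2=b^2-2a_jb$, and $\|a_j'\|_\infty\lesssim1+M^{1/r}\lesssim D$ by interpolation. This proves both bounds on the intervals. The bounds at $\partial$ follow from $\int(\widetilde u-u)=0$.
\end{proof}

\subsection*{Appendix F. Proof of Propositions \ref{p:rate} and \ref{p:eff}}
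We work on the event where $\pi_n\ge g_0(\partial)/2$ and $\Xi_n$ is below a fixed constant. Its probability is arbitrarily close to one when that constant and $n$ are large. The rest of the argument is deterministic. Let $n$ be large and $\theta\in\Theta_n$. Proposition~\ref{p:curv} gives
\begin{equation}\label{e:VW}
\nu_n(K\widetilde u/g)\le1+O(\eps^2)\ \ (\widetilde u\in\CC),\qquad\nu_n(\mu/g)\le1+O(\eps^2),
\end{equation}
and $S(\tau)\ge c_1:=g_0(\partial)/8$.

Since $\phi_l'=-\phi_l/2-\sum_{i<l}\phi_i$, differentiation has norm at most $d$ on $E_d$, and $|q^{(r)}|\le d^{r+1/2}$. So every derivative of fixed order of $f$, $S$ and $1/S$ is at most $n^{o(1)}$ on $[0,\tau]$. Let $\lambda_j=g_0(\cdot,j)/\overline{g_0}$, $j=0,1$, be the true cause-specific hazards, and let $\lambda_3=f/S$ be the fitted shock hazard.

We have no lower bound on $g$ yet, so we truncate reciprocals. For $x\ge0$ put $\varphi(x)=1/\max(x,1/3)-1$. This function is bounded and Lipschitz. Checking $x\le1/3$ and $x\ge1/3$ separately gives
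\begin{equation}\label{e:phi}
0<1+\varphi(x)\le\frac1x,\qquad\varphi(x)+x-1\ge\frac{(x-1)^2}{1+x},\qquad|\varphi(x)|\le\frac{4|x-1|}{1+x}.
\end{equation}

\noindent\underline{Step 1: the fitted shock is not too strong.} We show that
\begin{equation}\label{e:haz}
\lambda_3\le\lambda_1+O(d^{-1/2})\quad\text{on }[0,\tau].
\end{equation}
This is trivial in the shock-free model. Otherwise put $\zeta=d^{-8}=n^{-o(1)}$ and
\[
b=\lambda_1-\lambda_3,\qquad\beta=\tfrac12\big(b+\sqrt{b^2+\zeta^2}+\zeta\big),\qquad\alpha=\beta-b .
\]
Then $b_++\zeta/2\le\beta\le b_++\zeta$. Hence $\alpha\ge(-b)_+$ and $\min(\alpha,\beta)\le\zeta$. Both $\alpha$ and $\beta$ are at most $\beta+\lambda_3$, so
\begin{equation}\label{e:compl}
\alpha\beta/(\beta+\lambda_3)\le\zeta .
\end{equation}

Let $u$ be the density on $\ZZ$ with cause-specific hazards $(\lambda_0,\beta)$. It satisfies $\zeta\lesssim u\lesssim1$, $u(\partial)\gtrsim1$ and $\|\sqrt u\|_{C^2}\le n^{o(1)}$. The density $h=Ku$ has hazards $(\lambda_0,\beta+\lambda_3)$. Put
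\[
v=\overline{g_0}/\overline h=\exp\int_0^t\alpha,\qquad\rho=g_0/h,\qquad x=g/h .
\]
Since $\overline h=S\overline u\gtrsim1$, we have $1\le v\lesssim1$. Also $\rho=v\{1-j\alpha/(\beta+\lambda_3)\}$, and $1/d\lesssim\rho\le v$ because $\lambda_3\lesssim d$.

By Fubini's theorem, $\nu x=\int\rho K\mu\le\int U\mu$, where $U(t)=S(t)v(t)+\int_0^tf\rho(\cdot,1)$. Here $U(0)=1$ and $U'=Sv\,\alpha\beta/(\beta+\lambda_3)\lesssim\zeta$. Therefore
\begin{equation}\label{e:one}
\nu(x-1)\le O(\zeta).
\end{equation}
Lemma~\ref{l:app} with $r=2$ gives $\widetilde u\in\CC$ with $\|\widetilde u-u\|_\infty\le n^{o(1)}/D$, so that $\widetilde u\ge(1-\zeta)u$. By \eqref{e:VW} and \eqref{e:phi}, $\nu_n\varphi(x)\le O(\zeta)$. By Lemma~\ref{l:inv}, $N(\varphi(x))\le n^{o(1)}D$. As $n^{o(1)}\eps D\le\zeta$, Lemma~\ref{l:emp} gives $\nu\varphi(x)\le O(\zeta)$.

Adding \eqref{e:one} and using \eqref{e:phi}, we find $\nu\{(x-1)^2/(1+x)\}\lesssim\zeta$. The Cauchy--Schwarz inequality, and the boundedness of $K^{-1}$ on $\mathbb L^1$, then give
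\begin{equation}\label{e:L1}
\int\rho|g-h|=\nu|x-1|\lesssim\sqrt\zeta,\qquad\|\mu-u\|_1\lesssim\|g-h\|_1\lesssim d\sqrt\zeta .
\end{equation}

We now use the second inequality in \eqref{e:VW}. By \eqref{e:K},
\[
\frac{\mu\{1+\varphi(x)\}}h=\frac{\min(3x,1)}S-\frac{jf\overline g\,\{1+\varphi(x)\}}{S^2h}.
\]
This function is at most $\mu/g$ at the sample points, and its $N$-norm is at most $n^{o(1)}D$. Lemma~\ref{l:emp} thus yields $\int\rho\mu\{1+\varphi(x)\}\le1+O(\zeta)$. By \eqref{e:L1} and $\rho u\le g_0/c_1$, it follows that $\int\rho u\le1+O(d\sqrt\zeta)$. By \eqref{e:compl}, $\int(v-\rho)u\lesssim\zeta$. Hence
\[
u(\partial)\int_0^\tau(\lambda_3-\lambda_1)_+\le u(\partial)\{v(\tau)-1\}\le\int(v-1)u\lesssim d\sqrt\zeta=d^{-3}.
\]
The function $\lambda_3-\lambda_1$ has Lipschitz constant $O(d^2)$, and \eqref{e:haz} follows.

In particular $f\lesssim1$ on $[0,\tau]$. So $K$ and $K^{-1}$ are uniformly bounded for $N$ and for the supremum norm.

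\medskip\noindent\underline{Step 2: a positive competitor.}
The natural competitor $K^{-1}g_0$ may be negative, so we correct it. For a constant $0<\kappa\le c_1/2$, to be fixed in Step 3, put
\[
u_*=(1+\kappa)K^{-1}g_0-\kappa K^{-2}g_0,\qquad G=(1+\kappa)/S-\kappa/S^2\ge1/2 .
\]
Then $\overline{u_*}=G\overline{g_0}$, and $u_*=Gg_0$ where $j=0$. Differentiating the first identity gives
\[
u_*(\cdot,1)=\overline{g_0}\,\{(\lambda_1-\lambda_3)G+\kappa\lambda_3/S^2\}\ge\overline{g_0}\,\{\kappa\lambda_1-O(d^{-1/2})\},
\]
by \eqref{e:haz}. So $u_*$ is a probability density with $\kappa\lesssim u_*\lesssim1$. From now on, implicit constants may depend on $\kappa$.

Consider two cases: either $i=s$ and $w=0$; or $i=1$, $\int w=0$ and $\|w\|_{\rm Lip}$ is below a small constant. We claim that some $\widetilde u\in\CC$ satisfies
\begin{equation}\label{e:rem}
K\widetilde u=Ku_*+w+R,\qquad\int R=0,\quad N(R)\lesssim D^{-i},\quad\|R\|_\infty\lesssim1 .
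\end{equation}
To see this, extend $g_0$ and $w$ beyond $[0,\tau]$ and convolve them with a smooth compactly supported kernel of order $s$ and bandwidth $1/D$. Adjust the values at $\partial$ to preserve the integrals. The changes are $O(D^{-i})$, uniformly and in $N$. The new functions have $C^i$ norm $O(1)$ and $C^{i+1}$ norm $O(D)$.

Substituting them in $u_*+K^{-1}w$ gives a density $u\asymp1$. Its derivatives up to order $i$ are at most $n^{o(1)}$. In $u^{(i+1)}$, the top derivatives of the smoothed functions have the bounded coefficients $G$ and $1/S$, and all other terms are at most $n^{o(1)}$. Hence $\|\sqrt u\|_{C^{i+1}}\lesssim D$, and Lemma~\ref{l:app} with $r=i+1$ proves \eqref{e:rem}.

Let $\Delta=g-g_0$ and $J=K\widetilde u+\kappa\mu\ge0$. By \eqref{e:rem} and \eqref{e:VW},
\begin{equation}\label{e:master}
J=(1+\kappa)g_0+\kappa K^{-1}\Delta+w+R,\qquad\nu_n(J/g)\le1+\kappa+O(\eps^2).
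\end{equation}

\noindent\underline{Step 3: the rate.}
Take $w=0$ and $i=s$. From now on let $x=g/g_0$, and put
\[
y=\kappa K^{-1}\Delta+R,\qquad F=(1+\kappa)\varphi(x)+\frac y{g_0}\{1+\varphi(x)\},\qquad\Phi=\int\frac{\Delta^2}{g+g_0}.
\]
Since $J\ge0$, \eqref{e:phi} gives $J/g\ge1+\kappa+F$ at the sample points. So $\nu_nF\le O(\eps^2)$. Since $\nu x=1$ and $\int y=0$, \eqref{e:phi} also gives $\nu F\ge\Phi-\int|y\varphi(x)|$.

We have $|K^{-1}\Delta|\lesssim|\Delta|+\|\Delta\|_1$ and $|\varphi(x)|\le4|\Delta|/(g+g_0)$. Moreover $\|\Delta\|_1^2\le2\Phi$ and $\|\varphi(x)\|_2^2\lesssim\Phi$. Hence
\[
\int|y\varphi(x)|\le c_2\kappa\Phi+O(\eps\sqrt\Phi),
\]
where $c_2$ does not depend on $\kappa$. Fix $\kappa$ with $c_2\kappa\le1/4$. Then $\nu F\ge\Phi/2-O(\eps^2)$.

Put $X=\|\Delta\|_2+\eps$, so that $N(\Delta)\lesssim X$ by Lemma~\ref{l:inv}. Write $y=\kappa\Delta/S+y_1$, where $y_1=R-\kappa jf\overline\Delta/S^2$ satisfies $\|y_1\|_\infty\lesssim1$ and $N(y_1)\lesssim X$. Both $\varphi(x)$ and $(x-1)\{1+\varphi(x)\}$ are Lipschitz functions of $x$ that vanish at $x=1$. Hence $N(F)\lesssim X$, and Lemma~\ref{l:emp} gives $\Phi\lesssim\eps X$. By Lemma~\ref{l:inv} again,
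\[
X^2\lesssim\eps^2+\Phi\,\|g+g_0\|_\infty\lesssim\eps X(1+DX).
\]
As $\eps D\to0$, we obtain $X\lesssim\eps$. This proves Proposition~\ref{p:rate}.

\medskip\noindent\underline{Step 4: efficiency.}
Now $N(\Delta)\lesssim\eps$ and $\|\Delta\|_\infty\lesssim\eps D\to0$. So $1+\varphi(x)=g_0/g$ and $N(\varphi(x))\lesssim\eps$. For a Lipschitz function $y$, put
\[
\mathcal R(y)=\nu_n(y/g)-\int y=\int y\varphi(x)+(\nu_n-\nu)\Big[\frac y{g_0}\{1+\varphi(x)\}\Big].
\]
By Lemma~\ref{l:emp}, $|\mathcal R(y)|\lesssim\eps N(y)+\eps^2\|y\|_\infty$. Clearly $\mathcal R(g)=0$.

Apply \eqref{e:master} with $i=1$. It says that $\mathcal R(J)\le O(\eps^2)$, and that $J-(1+\kappa)g-w$ is bounded with $N$-norm $O(1/D)$. Hence $\mathcal R(w)\le O(\eps/D)$.

For $\|\xi\|_{\rm Lip}\le1$, let $\xi_0=\xi-\nu\xi$ and take $w=\pm c\,\xi_0g_0$ with a small constant $c$. This gives $|\mathcal R(\xi_0g_0)|\lesssim\eps/D$. Finally, since $\varphi(x)=1-x+(x-1)^2/x$,
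\[
\mathcal R(\xi_0g_0)=\nu_n\xi_0+\nu\{\xi_0\varphi(x)\}+O(\eps^2)=\nu_n\xi-\int\xi g+O(\eps^2).
\]
As $\eps^2\lesssim\eps/D\asymp n^{-(s+1)/(2s+1)}$, the first claim of Proposition~\ref{p:eff} follows. The second follows from the central limit theorem. \qed

\subsection*{Appendix G. Proof of Proposition \ref{p:bad}}
Each likelihood below is upper semicontinuous on a sphere and finite on a dense set. If it equals $-\infty$ on the boundary of a nonempty open set, its maximum over the closure is thus a local maximum inside that set.

\medskip\noindent\underline{Case (a).}
The three kinds of event have densities $S\mu(\cdot,0)$, $S\mu(\cdot,1)$ and $q^2\overline\mu$, and $\partial$ has mass $S(\tau)\mu(\partial)$. So the log-likelihood is a function of $\psi$ plus a function of $q$, and the latter contains $\log q(t)^2$ for each tie time $t$.

With probability tending to one there are $d$ distinct tie times $t_1<\dots<t_d$. The open set $\{q:(-1)^iq(t_i)>0\text{ for all }i\}$ is nonempty by interpolation, so it contains a local maximizer $q$. This $q$ has $d-1$ zeros in $[0,\tau]$, and Lemma~\ref{l:hidden}(a) gives $\int_0^\tau q^2\overline\mu\le\tau\omega_d^2$. Pair it with a maximizer in $\psi$.

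\medskip\noindent\underline{Case (b).}
The log-likelihood contains $\log\psi^2$ at each sample point of $[0,\tau]^2$. Let $\psi_*(x,y)=\ee^{-(x+y)/2}\prod_{l=1}^{m-1}(x-l\tau/m)$. Almost surely, there is a local maximizer $\psi_n$ with $\psi_n\psi_*>0$ at all these points.

The sets $[0,\tau]^2\cap\{\psi\psi_*\le0\}$, $\psi\in E_m\otimes E_m$, form a class of Vapnik--Chervonenkis dimension at most $m^2$. Their empirical and true probabilities therefore differ uniformly by $O_P(m/\sqrt n)=o_P(1)$ \cite{VW96}. The set belonging to $\psi_n$ contains no sample point, so it has Lebesgue measure $o_P(1)$.

Hence, for all $y\in[0,\tau]$ outside a set of measure $o_P(1)$, its section at $y$ has length less than $\tau/8$. For such $y$, all but $m/8$ of the $m$ intervals $(l\tau/m,(l+1)\tau/m)$ contain a point where $\psi_n(\cdot,y)$ has the sign of $\psi_*$. Adjacent intervals of this kind produce at least $m-1-m/4\ge k$ distinct zeros. Lemma~\ref{l:hidden}(a) gives $\psi_n(\cdot,y)^2\le m\omega_m^2$ on $[0,\tau]$. \qed

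\subsection*{Appendix H. Proof of Proposition \ref{p:many}}
For $y>0$, let $\Lambda_y\in(0,1)$ be the maximum of $\int_y^\infty e^2$ over unit $e\in E_m$. The maximizers are the unit null vectors of the positive semidefinite form $\mathcal B(u,v)=\int(\Lambda_y-\one_{\{t>y\}})uv\,dt$. If a maximizer factors as $e=(t-z)u$ with $z$ real, then $\mathcal B(e,u)=0$ gives
\[
(z-y)\mathcal B(u,u)=\int(\Lambda_y-\one_{\{t>y\}})(t-y)u^2\,dt<0 .
\]
So no maximizer vanishes anywhere on $[y,\infty)$. In particular the null space has dimension one.

Let $y_1<\dots<y_n<\tau$ be zeros of $L_m$, with maximizers $e_1,\dots,e_n$. For $i>1$, neither $e_1$ nor $e_i$ vanishes on $[y_i,\infty)$, so $\langle e_1,e_i\rangle=\Lambda_{y_i}^{-1}\int_{y_i}^\infty e_1e_i\ne0$.

Let $k_y$ be the normalized reproducing kernel of $E_m$ at $y$. By the Christoffel--Darboux formula, the $k_{y_i}$ are orthonormal, and for $i>1$ the function $y\mapsto\langle k_y,k_{y_i}\rangle$ has a nonzero derivative $\gamma_i$ at $y_1$.

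For the sample $(y_i,0)_{i\le n}$, the parameter $q$ enters $\LL$ through a separate additive term, which we maximize. Up to a constant, the remaining term is
\[
\ell(\psi)=\frac1n\sum_i\log\int_{y_i}^\infty u_i^2,\qquad u_i(x)=\langle\psi(x,\cdot),k_{y_i}\rangle .
\]
Since $\sum\|u_i\|^2\le1$, its maximizers are exactly the $2^n$ points $\psi_\sigma=n^{-1/2}\sum_i\sigma_ie_i\otimes k_{y_i}$, $\sigma\in\{\pm1\}^n$.

Replace $y_1$ by $y_1+t$. For small $t>0$, the maximum of $\ell$ over a small fixed closed ball around $\psi_\sigma$ is attained in the interior, and so gives a local maximizer. By Danskin's envelope theorem, this maximum has right derivative at $t=0$ equal to
\[
c+\frac2n\sum_{i>1}\sigma_1\sigma_i\gamma_i\langle e_1,e_i\rangle ,
\]
with $c$ independent of $\sigma$. Here we used $\int_{y_1}^\infty e_1e_i=\Lambda_{y_1}\langle e_1,e_i\rangle$. All the coefficients are nonzero, so exactly two sign vectors maximize this expression. For small $t>0$, the other $2^n-2$ local maximizers are not global. \qed

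\begin{thebibliography}{99}
\bibitem{BC25} M. Ben-Dov, J. Chen, Regularized second-order optimization of tensor-network Born machines, arXiv:2501.18691 (2025).
\bibitem{BSVZ24} G. Blekherman, R. Sinn, M. Velasco, S. Zhang, Spurious local minima in nonconvex sum-of-squares optimization, arXiv:2411.02208 (2024).
\bibitem{BVB20} N. Boumal, V. Voroninski, A. S. Bandeira, Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs, Comm. Pure Appl. Math. 73 (2020) 581--608.
\bibitem{BM05} S. Burer, R. D. C. Monteiro, Local minima and convergence in low-rank semidefinite programming, Math. Program. 103 (2005) 427--444.
\bibitem{CG26} M. Chen, W. Gui, Copula-based dependent censoring with a partially activated Marshall--Olkin common shock, arXiv:2612.01691 (2026).
\bibitem{DL93} R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
\bibitem{EH24} M. Escobar-Bach, S. Helali, Dependent censoring with simultaneous death times based on the Generalized Marshall--Olkin model, J. Multivariate Anal. 204 (2024) 105347.
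\bibitem{FHB26} A. Fradi, S. Helali, B. Bousselmi, Dependent censoring based on geometric optimization, arXiv:2606.17293 (2026).
\bibitem{FSW25} H. Friedman, B. Sturmfels, M. Wiesmann, Squared linear models, arXiv:2505.19351 (2025).
\bibitem{GN87} A. R. Gallant, D. W. Nychka, Semi-nonparametric maximum likelihood estimation, Econometrica 55 (1987) 363--390.
\bibitem{GHW26} D. Gueye, S. Helali, M. Wade, Max-stable survival copulas under dependent censoring: sharp identification and efficient inference, arXiv:2608.28867 (2026).
\bibitem{Hel25} S. Helali, Extended generalized Marshall--Olkin model for dependent censoring, Scand. J. Statist. (2025).
\bibitem{Hol20} A. Holbrook, S. Lan, J. Streets, B. Shahbaba, Nonparametric Fisher geometry with application to density estimation, Proc. UAI, PMLR 124 (2020) 101--110.
\bibitem{LYP23} B. Legat, C. Yuan, P. A. Parrilo, Low-rank univariate sum of squares has no spurious local minima, SIAM J. Optim. 33 (2023); arXiv:2205.11466.
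\bibitem{Lin83} B. G. Lindsay, The geometry of mixture likelihoods: a general theory, Ann. Statist. 11 (1983) 86--94.
\bibitem{LW15} P.-L. Loh, M. J. Wainwright, Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima, J. Mach. Learn. Res. 16 (2015) 559--616.
\bibitem{MMMO17} S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, Proc. COLT, PMLR 65 (2017).
\bibitem{Pet76} A. V. Peterson, Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks, Proc. Natl. Acad. Sci. USA 73 (1976) 11--13.
\bibitem{Sze75} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.
\bibitem{Tsi75} A. Tsiatis, A nonidentifiability aspect of the problem of competing risks, Proc. Natl. Acad. Sci. USA 72 (1975) 20--22.
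\bibitem{Tsy09} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{VW96} A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.
\bibitem{ZD08} M. Zhang, M. Davidian, ``Smooth'' semiparametric regression analysis for arbitrarily censored time-to-event data, Biometrics 64 (2008) 567--576.
\end{thebibliography}
\end{document}
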